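# Adaptive learning of E-unstable rational expectations and the width of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural network learning of rational expectations is known to require that the feedback from expectations to outcomes be below one on average. This paper asks how far that condition can be strengthened. The setting is a cobweb model whose feedback coefficient depends on $k\ge2$ exogenous variables, uniformly distributed on the unit cube. Agents use a logistic network with one hidden layer and unrestricted weights.

For any given width, every bounded distribution of the coefficient with mean below one is, up to an arbitrarily small error, compatible with learning. In one example, the coefficient has a Lipschitz constant polynomial in $k$, and the unique equilibrium is constant and E-unstable at 99 percent of all states. Yet backpropagation with gain $t^{-\kappa}$, $1/2<\kappa\le1$, learns it almost surely, from every initial value, in every network with at most $2^k$ hidden units. For fixed $k$ and $L$-Lipschitz coefficients with range $[0,2]$, the width needed to expose the instability is, in the worst case, of exact order $L^{k-1}$.

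*JEL classification:* C45; C62; D83

*Keywords:* Adaptive learning; E-stability; Neural networks; Ridge functions

## 1. Introduction

Adaptive learning is used both to justify rational expectations and to discard equilibria that agents could not learn. Either use is more convincing if the verdict does not depend on the agents' auxiliary model. It is well known that it may: an equilibrium can lose its stability when the auxiliary model is overparameterized (Evans and Honkapohja, 1994). Neural networks seem to offer a way out. A wide network can imitate a great variety of deviations from equilibrium, so an equilibrium that survives neural network learning appears to have passed a demanding test.

Heinemann (2000) studies this test in a cobweb model with a constant feedback coefficient $\alpha$. He obtains the stability condition $\alpha<1$ familiar from least squares learning, whatever the number of hidden units. In a nonlinear model, the feedback at equilibrium is a function $\alpha(x)$ of the exogenous state. For this case he reports the necessary condition $E[\alpha(x)]<1$, due to Heinemann and Lange (1997). Stability against all deviations requires much more, namely $\alpha(x)\le1$ at every state. Later work treats nonparametric learning with feedback (Chen and White, 1998) and uses neural network learning to select equilibria in nonlinear economies (Ashwin et al., 2024). I know of no result that says how wide a network must be before the stronger condition matters.

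The present paper gives three answers, for $k\ge2$ exogenous variables that are uniformly distributed on a cube.

First, learning is governed by a critical width $m^*$. Suppose that the rational expectations function is constant, which the agents do not know. With at most $m^*-2$ hidden units and gain $t^{-\kappa}$, $1/2<\kappa\le1$, backpropagation learns it almost surely from every initial value. With $m^*$ or more units, the associated differential equation diverges from an open set of initial values. A local version holds for every equilibrium that a network can represent.

Second, for fixed $k$, the largest critical width among $L$-Lipschitz coefficients with range $[0,2]$ is of exact order $L^{k-1}$.

Third, the condition on the mean is essentially the only restriction that learnability places on the distribution of $\alpha(x)$. Any bounded distribution with mean below one can be approximated while $m^*$ is made as large as desired. At a fixed accuracy, a critical width above $2^k$ requires only a Lipschitz constant polynomial in $k$.

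The lower bounds say that a network with one hidden layer cannot concentrate its square on the unstable states. Related limitations are known in approximation theory. Chui et al. (1994) show that one hidden layer of threshold units does not permit localized approximation, whereas two do. The exponent $k-1$ appears in the approximation rates of Maiorov (1999), and for rescaled radial bumps in Wang (2026). Eldan and Shamir (2016) obtain exponential lower bounds under a heavy-tailed distribution, using the fact that the Fourier transform of a network is supported on a union of lines. Safran (2026) and Zhu and Ren (2026) obtain exponential bounds on compact domains with unrestricted weights, the latter in part by a rank argument.

These approximation bounds measure the distance from a given target to the set of networks. Stability requires something else: control of a quadratic form over *all* networks, including those that oscillate so fast that they are nearly orthogonal to any given target. The new tool for this is a local Fourier representation of sums of ridge functions. It is then combined with the method of Rudelson and Vershynin (2008).

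The next section describes the model. Section 3 relates learning to the critical width, Section 4 determines the size of this width, and Section 5 treats general distributions of the feedback. Each proposition is stated after the argument that proves it.

## 2. The model

### 2.1. A reduced form with state-dependent feedback

The endogenous variable is determined by

$$p_t=\alpha(x_t)\,p_t^e+g(x_t)+\varepsilon_t. \tag{1}$$

The pairs $(x_t,\varepsilon_t)$ are independent and identically distributed. The observable state $x_t$ is uniform on $\Omega=[0,1]^k$, where $k\ge2$. The unobservable error is bounded, with $E[\varepsilon_t\mid x_t]=0$ and variance $\sigma^2$. In a cobweb market, (1) arises when the slope of supply or demand varies with the state.

Throughout, $\alpha$ is *admissible*, meaning that it is continuous and $P(\alpha(x)=1)=0$. Moreover, $g=(1-\alpha)\phi$ for a continuous function $\phi$. Then $\phi$ is the unique rational expectations function, up to null sets.

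If the forecast $u(x)$ could be revised separately at each state, expectational stability would be governed by $\dot u(x)=(\alpha(x)-1)(u(x)-\phi(x))$. The equilibrium is therefore called *E-unstable at $x$* if $\alpha(x)>1$.

Below, $\|\cdot\|$ is the $L^2$ norm, taken over $\Omega$ or $\mathbb R^k$ as the context indicates. Lipschitz constants refer to the Euclidean norm $|\cdot|$.

### 2.2. Networks and ridge functions

Agents forecast $p_t^e=f(x_t,\theta_t)$, where

$$f(x,\theta)=q_0+\sum_{i=1}^m q_i\,S(w_{i,0}+w_i\cdot x),\qquad S(s)=\frac1{1+\exp(-s)}. \tag{2}$$

The vector $\theta$ collects the output weights $q_0,\dots,q_m$ and the inner weights, all of them unrestricted. Let $\mathcal N_m$ be the set of functions (2). The following classical result will be used.

**Theorem 2.1** (Hornik et al., 1989). *The union of the sets $\mathcal N_m$ is uniformly dense in the continuous functions on $\Omega$.*

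For $m\ge1$, let $\mathcal R_m\supset\mathcal N_m$ be the set of sums $\sum_{i=1}^m h_i(w_i\cdot x)$ of ridge functions, with arbitrary continuous $h_i:\mathbb R\to\mathbb R$. This set is invariant under translations and dilations of $x$. The inequalities behind the lower bounds will be proved for all of $\mathcal R_m$.

### 2.3. The learning process and the critical width

The mean-squared prediction error is

$$\lambda(\theta)=\sigma^2+\|(1-\alpha)(f(\cdot,\theta)-\phi)\|^2 .$$

Let $\Theta^G$ be the set of $\theta$ with $f(\cdot,\theta)=\phi$. Agents use backpropagation without a projection facility:

$$\theta_{t+1}=\theta_t+\gamma_{t+1}\nabla_\theta f(x_t,\theta_t)\,[p_t-f(x_t,\theta_t)],\qquad \gamma_t=t^{-\kappa},\quad \tfrac12<\kappa\le1. \tag{3}$$

The associated differential equation, in notional time $\tau$, is

$$\dot\theta=-\nabla V(\theta),\qquad V(\theta)=\tfrac12Q(f(\cdot,\theta)-\phi),\qquad Q(u)=E[(1-\alpha(x))u(x)^2]. \tag{4}$$

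At $\theta^*\in\Theta^G$ its Jacobian matrix is $J(\theta^*)=-E[(1-\alpha)\nabla_\theta f\,\nabla_\theta f']$.¹

The *critical width* is

$$m^*=m^*(\alpha)=\inf\{m\ge0:\ Q(u)<0\text{ for some }u\in\mathcal N_m\}. \tag{5}$$

Thus $m^*=0$ exactly if $E[\alpha]>1$. By Theorem 2.1, $m^*$ is finite exactly if $\alpha(x)>1$ somewhere. For constant $\alpha$, the only possible values are $0$ and $\infty$, which is why the width plays no role in the stability condition for that case.

> ¹ A smooth reduced form $p_t=G(p_t^e,x_t)+\varepsilon_t$ gives the same matrix, with $\alpha(x)=G_p(\phi(x),x)$. The statements below about $J(\theta^*)$ therefore apply to it as well. Contrary to a remark in Heinemann (2000, Section 4), its differential equation is also a gradient system, with potential $E\int_0^{f(x,\theta)}[p-G(p,x)]\,dp$.

## 3. Learning below and above the critical width

We first show that $Q$ is nondegenerate below the critical width. Let $r\le m^*-2$, and let $u_t\in\mathcal N_r$ have bounded output weights. Then

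$$Q(u_t)\to0\quad\text{implies}\quad\|u_t\|\to0. \tag{6}$$

To see this, let $s$ be a single hidden unit. For every real $c$ we have $u_t+cs\in\mathcal N_{r+1}$, so $Q(u_t+cs)\ge0$. The discriminant of this quadratic gives

$$\big(E[(1-\alpha)u_ts]\big)^2\le Q(u_t)Q(s)\to0 .$$

Every sequence of hidden units has a subsequence that converges almost everywhere. Indeed, along a subsequence the inner weights either converge, or diverge with a limiting direction, in which case the units converge off a hyperplane. Hence $(u_t)$ is relatively compact in $L^2(\Omega)$. For any limit point $u$, the function $(1-\alpha)u$ is orthogonal to all hidden units, including the constant ones. Theorem 2.1 and admissibility give $u=0$, which proves (6).

Now let $\phi\in\mathcal N_{m_0}$ and $m_0\le m\le m^*-m_0-2$. Since $f(\cdot,\theta)-\phi\in\mathcal N_{m+m_0}$, we have $V\ge0$. By (6), $V$ vanishes only on $\Theta^G$.

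Stability follows by a standard argument (cf. Absil and Kurdyka, 2006). The function $V$ is real analytic. Near any $\theta^*\in\Theta^G$, the Łojasiewicz inequality therefore gives $|\nabla V|\ge cV^{1-\mu}$ for some $c>0$ and $\mu\in(0,1)$. While a solution of (4) stays in this neighborhood and $V>0$,

$$-\frac{d}{d\tau}V^\mu=\mu V^{\mu-1}|\nabla V|^2\ge\mu c\,|\dot\theta| .$$

The length of the path is thus at most $V(\theta(0))^\mu/(\mu c)$. A solution starting close enough to $\theta^*$ stays close to it and converges to a stationary point. By the same inequality, $V=0$ at that point.

Suppose instead that $m\ge m^*+m_0$, and choose $u\in\mathcal N_{m^*}$ with $Q(u)<0$. The functions $\phi+cu$ are represented by a straight line of parameter vectors, along which $V=c^2Q(u)/2$. The Hessian of $V$ at $c=0$ then has a negative eigenvalue. Hence:

**Proposition 3.1.** *Let $\phi\in\mathcal N_{m_0}$, and let the network have $m\ge m_0$ hidden units.*

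*(a) If $m\le m^*-m_0-2$, every $\theta^*\in\Theta^G$ is Lyapunov stable under (4), and $J(\theta^*)$ is negative semidefinite. All solutions starting sufficiently near $\theta^*$ converge to points of $\Theta^G$.*

*(b) If $m\ge m^*+m_0$, then $J(\theta^*)$ has a positive eigenvalue for some $\theta^*\in\Theta^G$.*

For constant $\phi$, both statements have global counterparts. Put $z=(q_0-\phi,q_1,\dots,q_m)$. Then $f-\phi=z\cdot s(x)$, where $s(x)$ consists of a one and the outputs of the hidden units, so that $|s(x)|^2\le m+1$. With $u_t=f(\cdot,\theta_t)-\phi$, algorithm (3) gives

$$z_{t+1}=z_t+\gamma_{t+1}s_t(x_t)\,[\varepsilon_t-(1-\alpha(x_t))u_t(x_t)] .$$

Write $V_t=V(\theta_t)$. Conditioning on the past, we obtain for some constant $C$

$$E_t|z_{t+1}|^2\le|z_t|^2-4\gamma_{t+1}V_t+C\gamma_{t+1}^2(1+|z_t|^2). \tag{7}$$

The theorem of Robbins and Siegmund (1971) applies to nonnegative adapted sequences with $E_tX_{t+1}\le(1+a_t)X_t+a_t-Y_t$, where the $a_t\ge0$ are summable constants. It states that, almost surely, $X_t$ has a finite limit and $\sum Y_t<\infty$. If $m\le m^*-2$, then $V_t\ge0$. By (7), almost surely $z_t$ is bounded and $\sum\gamma_{t+1}V_t<\infty$.

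Fix such a path. On a set of the form $\{|z|\le\text{const}\}$, which is convex, $\nabla_\theta f$ and $\nabla V$ are bounded uniformly in the inner weights. Therefore $|V_{t+1}-V_t|\le C'\gamma_{t+1}$, with $C'$ depending on the path, and

$$|V_{t+1}^2-V_t^2|\le C'\gamma_{t+1}(2V_t+C'\gamma_{t+1}).$$

The right-hand side is summable, so $V_t$ converges. Its limit is zero because $\sum\gamma_t=\infty$. By (6), $\|u_t\|\to0$.

If $m\ge m^*$, the open set $\{V<0\}$ is nonempty. Shrinking $z$ shows that its closure meets $\Theta^G$. Solutions of (4) exist for all $\tau\ge0$, since $|\dot z|\le C|z|$ and the inner weights move with speed at most $C|z|^2$. As $V$ is a quadratic form in $z$, we have $z\cdot\nabla_zV=2V$. On $\{V<0\}$ it follows that

$$\frac{d}{d\tau}|z|^2=-4V,\qquad \dot V\le-\frac{4V^2}{|z|^2},\qquad \frac{d}{d\tau}\frac{V}{|z|^2}\le0 .$$

Thus $V\le-c|z|^2$ for all $\tau$, where $c=-V(\theta(0))/|z(0)|^2>0$, and $|z|^2\ge|z(0)|^2\exp(4c\tau)$. The Cauchy–Schwarz inequality gives $4V^2\le(\lambda-\sigma^2)(m+1)|z|^2$, so $\lambda$ grows exponentially as well. We have shown:

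**Proposition 3.2.** *Let $\phi$ be constant.*

*(a) If $m\le m^*-2$, then for every initial value, algorithm (3) satisfies $\|f(\cdot,\theta_t)-\phi\|\to0$ and $\lambda(\theta_t)\to\sigma^2$ almost surely.*

*(b) If $m\ge m^*$, there is an open set, whose closure meets $\Theta^G$, from which the solutions of (4) have $\lambda(\theta(\tau))\to\infty$ exponentially fast.*

## 4. The size of the critical width

### 4.1. An upper bound

Let $\alpha$ be $L$-Lipschitz with $L\ge1$, $|\alpha|\le A$ and $\max\alpha\ge1+\delta$, where $0<\delta\le1$. Put $r=\delta/(4\sqrt kL)$. Some cube of side $2r$ in $\Omega$ contains a maximizer of $\alpha$. Hence $\alpha\ge1+\delta/2$ on a ball $\mathcal B\subset\Omega$ of radius $r$, with center $x_0$, say.

We construct a network concentrated on $\mathcal B$ by sampling its directions, in the manner of Barron (1993). In this subsection, $C$ depends only on $k$. Let

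$$h(s)=\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}S(s+s_0+j).$$

Its behavior as $s\to-\infty$ shows that $h$ is not identically zero, so $s_0$ can be chosen with $h(0)\ne0$. The function $h$ is a $k$th difference of an exponentially decaying function. It therefore decays exponentially, and its moments of orders $0,\dots,k-1$ vanish.

For a standard normal vector $w$, put $U(y)=E\,h(w\cdot y)$. With $\varphi_0$ the standard normal density, we have for $y\neq0$

$$U(y)=|y|^{-1}\int h(s)\,\varphi_0(s/|y|)\,ds,\qquad E\,h(w\cdot y)^2\le C/|y| .$$

Subtracting the Taylor polynomial of $\varphi_0$ of degree $k-1$ gives $|U(y)|\le C|y|^{-k-1}$. Since $U$ is continuous and $U(0)\neq0$, it is a nonzero element of $L^2(\mathbb R^k)$.

Choose $\zeta\in(0,1/2)$ with $4(1+A)\zeta^2<\frac\delta2(1-2\zeta)^2$. Next choose $R\ge1$ such that the norm of $U$ over $\{|y|>R\}$ is at most $\zeta\|U\|$. With $\ell=r/R$ and independent standard normal $w_1,\dots,w_n$, define

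$$U_\ell(x)=U\Big(\frac{x-x_0}{\ell}\Big),\qquad u(x)=\frac1n\sum_{i=1}^n h\Big(\frac{w_i\cdot(x-x_0)}{\ell}\Big).$$

Because $k\ge2$,

$$E\int_\Omega(u-U_\ell)^2\le\frac Cn\int_\Omega\frac{\ell}{|x-x_0|}\,dx\le\frac{C\ell}{n}.$$

On the other hand, $\|U_\ell\|^2=\ell^k\|U\|^2$. So for $n=\lceil C\zeta^{-2}\ell^{1-k}\rceil$, some realization of $u$ lies within $\zeta\|U_\ell\|$ of $U_\ell$ in $L^2(\Omega)$. Its norm is at least $(1-2\zeta)\|U_\ell\|$ over $\mathcal B$ and at most $2\zeta\|U_\ell\|$ over $\Omega\setminus\mathcal B$. The choice of $\zeta$ gives $Q(u)<0$. As $u$ has $(k+2)n$ hidden units, we get:

**Proposition 4.1.** *If $\alpha$ is $L$-Lipschitz with $L\ge1$, $|\alpha|\le A$ and $\max\alpha\ge1+\delta$, where $0<\delta\le1$, then $m^*(\alpha)\le C(k,A,\delta)\,L^{k-1}$.*

### 4.2. A local Fourier representation

For a lower bound, the difficulty is that a network can be small on $\Omega$ while its terms, and its values outside $\Omega$, are arbitrarily large. The following argument uses only linear dependence, so such cancellations do no harm.

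Write $e(s)=\exp(2\pi\mathrm is)$ and $\hat v(\eta)=\int v(y)e(-\eta\cdot y)\,dy$. Fix an integer $n\ge1$. For $\xi\in\mathbb R^k$, let $H_\xi$ be the span of the $n^k$ orthonormal functions

$$\chi_{j,\xi}(y)=e((\xi+j)\cdot y)\,1_\Omega(y),\qquad j\in\{0,\dots,n-1\}^k .$$

*A dimension count.* Fix $w\in\mathbb R^k$. We claim that the orthogonal projections onto $H_\xi$ of all continuous ridge functions $h(w\cdot y)$, restricted to $\Omega$, lie in one subspace of dimension at most $kn$.

Take first $h(s)=e(cs)$ with $c$ real, and put $z_l=cw_l-\xi_l$. The coefficient of $\chi_{j,\xi}$ is

$$\prod_{l=1}^k\frac{e(z_l)-1}{2\pi\mathrm i\,(z_l-j_l)}
=\Bigg[\prod_{l=1}^k\frac{e(z_l)-1}{2\pi\mathrm i\prod_{a=0}^{n-1}(z_l-a)}\Bigg]\;\prod_{l=1}^k\ \prod_{\substack{0\le a<n\\ a\ne j_l}}(z_l-a), \tag{8}$$

where all singularities are removable. The bracket does not depend on $j$. The remaining factor is a polynomial in $c$ of degree at most $k(n-1)$. Viewed as a vector indexed by $j$, it has at most $k(n-1)+1\le kn$ coefficient vectors, and their span contains (8) for every $c$. Linear combinations of the functions $e(cs)$ approximate any continuous $h$ uniformly on a compact interval. Finite-dimensional subspaces are closed, so the claim follows.

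*Two expressions for one convolution.* Let $u\in\mathcal R_m$. All translates $u(x+\cdot)$ are sums of ridge functions with the same $m$ directions. Their projections onto $H_\xi$ therefore lie in a common subspace of dimension $d\le kmn$. Choose an orthonormal basis $(\varphi_a)$ of $H_\xi$ whose first $d$ elements span this subspace. With $\tilde\varphi(y)=\overline{\varphi(-y)}$,

$$(u*\tilde\varphi_a)(x)=\int u(x+y)\overline{\varphi_a(y)}\,dy=0\qquad\text{for all }x\text{ and all }a>d. \tag{9}$$

The sum $\Gamma_\xi=\sum_a\tilde\varphi_a*\varphi_a$ is the same for every orthonormal basis of $H_\xi$. Computing it in the basis $(\chi_{j,\xi})$ gives

$$\Gamma_\xi(y)=e(\xi\cdot y)\,\Gamma(y),\qquad \Gamma(y)=\prod_{l=1}^k(1-|y_l|)_+\,D_n(y_l),\qquad D_n(s)=\sum_{a=0}^{n-1}e(as).$$

The function $K=\hat\Gamma=\sum_j|\hat\chi_{j,0}|^2$ has integral $n^k$, and $0\le K\le1$ by Bessel's inequality. The partial sum $P_\xi=\sum_{a\le d}|\hat\varphi_a|^2$ satisfies

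$$0\le P_\xi(\eta)\le K(\eta-\xi),\qquad \int P_\xi\le kmn. \tag{10}$$

For $R\ge2$, let $D=[0,R]^k$ and $D_0=[1,R-1]^k$. Put

$$v=u1_D,\qquad F_\xi=v*\Gamma_\xi,\qquad a(\xi)^2=\int K(\eta-\xi)\,|\hat v(\eta)|^2\,d\eta .$$

Then $\int a(\xi)^2d\xi=n^k\|v\|^2$, and $\|F_\xi\|\le a(\xi)$ because $K^2\le K$.

Each $\tilde\varphi_a*\varphi_a$ is supported in $[-1,1]^k$, so its convolutions with $u$ and with $v$ agree on $D_0$. By (9), only the terms with $a\le d$ contribute to $F_\xi$ there. Fourier inversion gives

$$F_\xi(x)=\int\hat v(\eta)P_\xi(\eta)\,e(\eta\cdot x)\,d\eta\qquad(x\in D_0).$$

By (10) and the Cauchy–Schwarz inequality, $\int|\hat v|P_\xi\le\sqrt{kmn}\,a(\xi)$.

Finally, let $\omega=n^{-k}|\Gamma|^2$. This function is even, and $\int\omega=n^{-k}\int K^2\le1$. Plancherel's theorem in the variable $\xi$ gives $\int|F_\xi(x)|^2d\xi=\int v(x-y)^2|\Gamma(y)|^2dy$. Collecting these facts:

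**Proposition 4.2.** *Let $u\in\mathcal R_m$, and define $v$, $F_\xi$, $a$ and $\omega$ as above. Then*

$$(\omega*v^2)(x)=n^{-k}\int|F_\xi(x)|^2d\xi,\qquad \|F_\xi\|\le a(\xi),\qquad\int a(\xi)^2d\xi=n^k\|v\|^2. \tag{11}$$

*Moreover, for every $\xi$ there is a function $\rho_\xi$ such that*

$$F_\xi(x)=\int\rho_\xi(\eta)e(\eta\cdot x)\,d\eta\quad\text{on }D_0,\qquad \int|\rho_\xi|\le\sqrt{kmn}\;a(\xi). \tag{12}$$

### 4.3. A matching lower bound

Take $R=2$, so that $D_0$ is the center of $D$. By (11) and (12), $\omega*v^2\le kmn\|v\|^2$ at this point. For $|s|\le1/(2n)$ we have $|D_n(s)|\ge2n/\pi$ and $1-|s|\ge1/2$. Hence $\omega(y)\ge(n/\pi^2)^k$ for $|y|_\infty\le1/(2n)$. Rescaling $D$ to $\Omega$, with center $x_0$, we obtain

$$\int_{|x-x_0|_\infty\le1/(4n)}u^2\ \le\ \frac{k\pi^{2k}\,m}{n^{k-1}}\int_\Omega u^2\qquad\text{for all }u\in\mathcal R_m. \tag{13}$$

Given $L\ge8$, let $n=\lfloor L/8\rfloor\ge L/16$ and

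$$\alpha(x)=2\,(1-4n|x-x_0|_\infty)_+ .$$

This function is admissible and $L$-Lipschitz, has range $[0,2]$, and has mean below one. By (13), $Q\ge0$ on $\mathcal R_m$ whenever $2k\pi^{2k}m\le n^{k-1}$. Since $2k\pi^{2k}\le400^{k-1}$ for $k\ge2$, this holds for $m\le(L/6400)^{k-1}$. Together with Proposition 4.1, this yields:

**Proposition 4.3.** *For $k\ge2$ and $L\ge8$,*

$$\Big(\frac{L}{6400}\Big)^{k-1}<\ \sup_\alpha m^*(\alpha)\ \le\ C(k)\,L^{k-1},$$

*where the supremum is over all admissible $L$-Lipschitz functions with range $[0,2]$.*

The assumption $k\ge2$ is essential. For $k=1$, the difference of two steep units approximates the indicator of any interval, so $m^*\le2$ whenever $\alpha>1$ somewhere.

## 5. More general distributions of the feedback

In the preceding example the unstable states are rare. One might hope that a wide network at least detects an instability that is present at most states. This section shows that it need not. From here on, $C$ denotes absolute constants.

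### 5.1. An estimate for random weights

The estimate in this subsection adapts the argument of Rudelson and Vershynin (2008) to a continuum of frequencies.

Let $I=\{0,\dots,B-1\}^k$ with $B\ge2$, and put $N=B^k$. Call the vectors $(e(\eta_0+\eta\cdot j))_{j\in I}$, with $(\eta_0,\eta)\in[0,1]^{k+1}$, *atoms*. Their convex hull $\mathcal A\subset\mathbb C^I$ is compact and contains zero. Let $Y_j$, $j\in I$, be independent with mean zero and $|Y_j|\le1$. For $M>0$, define

$$T=\Big\{z\in M\mathcal A:\ \sum_j|z_j|^2\le N\Big\},\qquad X_z=\frac1N\sum_jY_j|z_j|^2,\qquad\Delta=\sup_{z\in T}|X_z| .$$

For $z,z'\in T$,

$$\frac1N\Big(\sum_j\big(|z_j|^2-|z_j'|^2\big)^2\Big)^{1/2}\le d(z,z'):=\frac{2}{\sqrt N}\,|z-z'|_\infty .$$

Hoeffding's inequality therefore gives $P(|X_z-X_{z'}|>r)\le2\exp(-r^2/(2d(z,z')^2))$. For a continuous process with such increments and $X_0=0$, Dudley's inequality bounds $E\sup|X_z|$ by $C\int_0^\infty\sqrt{\log\mathrm{Cov}(T,d,r)}\,dr$, where $\mathrm{Cov}$ is the covering number (see Vershynin, 2018, Section 8.1). Consequently,

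$$E\Delta\le\frac{CM}{\sqrt N}\int_0^1\sqrt{H(r)}\,dr,$$

where $H(r)$ is the logarithm of the number of $|\cdot|_\infty$-balls of radius $r$ needed to cover $\mathcal A$.

For $r\le N^{-1/2}$, we use the volume bound $H(r)\le2N\log(3/r)$.

For $N^{-1/2}\le r\le1$, write a point of $\mathcal A$ as the expectation of a random atom, and average $\nu$ independent copies of this atom. Apply Hoeffding's inequality to the real and imaginary parts. The average is farther than $r/2$ from the point with probability at most $4N\exp(-\nu r^2/16)$. For $\nu=\lceil16r^{-2}\log(8N)\rceil$, some realization is therefore within $r/2$.

A grid in $(\eta_0,\eta)$ provides an $r/2$-net of the atoms with at most $(CkB/r)^{k+1}$ elements. The averages of $\nu$ net points form an $r$-net of $\mathcal A$, so $H(r)\le Ckr^{-2}\log^2N$. Integrating the two bounds gives

$$E\Delta\le CM\sqrt{k/N}\,\log^2N. \tag{14}$$

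If $z\in c\mathcal A$ with $c>0$, then $z$ divided by $(N^{-1}\sum|z_j|^2+c^2/M^2)^{1/2}$ belongs to $T$. Hence, for every $c\ge0$,

$$\Big|\sum_jY_j|z_j|^2\Big|\le\Delta\Big(\sum_j|z_j|^2+\frac{Nc^2}{M^2}\Big)\qquad\text{for all }z\in c\mathcal A. \tag{15}$$

### 5.2. Feedback that networks cannot tell from its mean

Let $W$ be the Wasserstein distance between two distributions, that is, the least value of $E|X-X'|$ over all couplings. Fix $m\ge1$, an accuracy $\zeta\in(0,1)$, and a random variable $Y$ with $EY=0$ and $|Y|\le1$. Set

$$R=\lceil20k/\zeta\rceil,\qquad b=\Big\lceil R^{c_0}\big(m\log^4(3m)\big)^{1/(k-1)}\Big\rceil,\qquad n=R^2b,$$

where the absolute constant $c_0$ is chosen below. We use the notation of Section 4.2 with these values of $R$ and $n$.

Divide $D_0$ into $N=B^k$ cubic cells of side $1/b$, where $B=(R-2)b$. Write them as $\mathcal C_j=\mathcal C_0+j/b$, $j\in I$. With independent copies $Y_j$ of $Y$, let

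$$\psi=\sum_jY_j1_{\mathcal C_j},\qquad\beta=\psi*\omega .$$

Then $|\beta|\le1$. Three properties of $\beta$ have to be checked.

*The quadratic form.* Let $u\in\mathcal R_m$. Since $\omega$ is even, (11) gives

$$\int_D\beta u^2=n^{-k}\int\Big(\int_{D_0}\psi\,|F_\xi|^2\,dx\Big)d\xi. \tag{16}$$

By (12), for each $y\in\mathcal C_0$ the vector $(F_\xi(y+j/b))_{j\in I}$ belongs to $\sqrt{kmn}\,a(\xi)\,\mathcal A$. Apply (15) with $M^2=Nb^{-k}kmn$, and integrate over $y\in\mathcal C_0$, a set of volume $b^{-k}$. This yields

$$\Big|\int_{D_0}\psi\,|F_\xi|^2\Big|\le\Delta\Big(\int_{D_0}|F_\xi|^2+a(\xi)^2\Big)\le2\Delta\,a(\xi)^2 .$$

The random variable $\Delta$ depends neither on $u$ nor on $\xi$. From (16) and (11),

$$\Big|\int_D\beta u^2\Big|\le2\Delta\int_Du^2\qquad\text{simultaneously for all }u\in\mathcal R_m. \tag{17}$$

We have $\log N\le k\log(Rb)$, $\log(Rb)\le(c_0+7)\log R\,\log(3m)$ and $k\le R$. So (14) gives

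$$E\Delta\le Ck^3R\sqrt{m\,b^{1-k}}\,\log^2(Rb)\le C(c_0+7)^2R^{6-c_0/2}.$$

Since $R\ge40$, we can fix $c_0$ so large that $E\Delta\le1/R$. By Markov's inequality, $2\Delta\le6/R\le\zeta$ with probability at least $2/3$.

*The distribution.* The function $\omega$ is a product of factors $\omega_1(s)=(1-|s|)_+^2|D_n(s)|^2/n$, each with integral at most one. On $[-1/2,1/2]$, the function $|D_n|^2/n$ has integral one, and $|D_n(s)|\le1/(2|s|)$. Thus

$$\int_{|s|\le R/n}\omega_1\ge\Big(1-\frac Rn\Big)^2\Big(1-\frac1{2R}\Big)\ge1-\frac3R .$$

So $\omega$ has mass at least $1-3k/R$ on $[-R/n,R/n]^k$.

Call $x\in D$ *good* if $x+[-R/n,R/n]^k$ lies in a single cell. At good points, $|\beta-\psi|\le6k/R$. The cells have side $R^2/n$, so the good points fill the same fraction $(1-2/R)^k$ of each cell. They fill a fraction $(1-2/R)^{2k}\ge1-4k/R$ of $D$.

Fix the $Y_j$ and let $x$ be uniform on $D$. Couple $\beta(x)$ with $\psi(x)$ if $x$ is good, and otherwise with an independent draw from the empirical distribution of the $Y_j$. This shows that the distribution of $\beta(x)$ is within distance $6k/R+8k/R$ of the empirical distribution.

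On the line, $W$ is the integral of the absolute difference between the distribution functions. The empirical distribution function has variance at most $1/(4N)$ at each point of $[-1,1]$. Its expected distance from the distribution of $Y$ is therefore at most $N^{-1/2}\le1/(R-2)$. With probability at least $2/3$ over the $Y_j$,

$$W(\beta(x),Y)\le\frac{14k}{R}+\frac3{R-2}\le\zeta .$$

*The Lipschitz constant.* Let $\Gamma_1(s)=(1-|s|)_+D_n(s)$. Then $\|\Gamma_1\|\le\sqrt n$ and $\|\Gamma_1'\|\le\sqrt{2n}\,(1+2\pi(n-1))\le9n^{3/2}$. Hence $\int|\omega_1'|\le(2/n)\|\Gamma_1\|\|\Gamma_1'\|\le18n$, and each partial derivative of $\beta$ is bounded by $18n$. After rescaling $D$ to $\Omega$, the Lipschitz constant is at most $18\sqrt k\,R^3b$.

Two events of probability at least $2/3$ have a common realization. Since $k/\zeta\ge2$, absolute factors can be absorbed into a power of $k/\zeta$. Summarizing:

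**Proposition 5.1.** *Let $k\ge2$, $m\ge1$, $\zeta\in(0,1)$, $EY=0$ and $|Y|\le1$. There is a function $\beta:\Omega\to[-1,1]$, with Lipschitz constant at most $(k/\zeta)^C(m\log^4(3m))^{1/(k-1)}$, such that $W(\beta(x),Y)\le\zeta$ and*

$$\big|E[\beta(x)u(x)^2]\big|\le\zeta\,E[u(x)^2]\qquad\text{for all }u\in\mathcal R_m .$$

### 5.3. Consequences for learning

Let $|Z|\le A$ with $A\ge1$, and let $EZ\le1-\zeta$. Apply Proposition 5.1 to $Y=(Z-EZ)/(2A)$ with accuracy $\zeta/(4A)$, and put

$$\alpha=EZ+2A\beta-c,\qquad 0\le c\le\zeta/2 .$$

All but countably many values of $c$ make $\alpha$ admissible. We have $W(\alpha(x),Z)\le\zeta$, and $Q(u)\ge(1-EZ-\zeta/2)\|u\|^2\ge0$ on $\mathcal R_m$. Hence:

**Proposition 5.2.** *Let $k\ge2$, $m\ge1$, $A\ge1$ and $\zeta\in(0,1)$. Let $Z$ be any random variable with $|Z|\le A$ and $EZ\le1-\zeta$. There is an admissible $\alpha$ with $|\alpha|\le3A+1$ and Lipschitz constant at most*

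$$(kA/\zeta)^C\,\big(m\log^4(3m)\big)^{1/(k-1)}$$

*such that $W(\alpha(x),Z)\le\zeta$ and $m^*(\alpha)>m$.*

The dependence on $m$ is optimal apart from the logarithm. Indeed, suppose that $\zeta<E(Z-1)_+$. Every $\alpha$ with $W(\alpha(x),Z)\le\zeta$ then has $\max\alpha-1\ge E(Z-1)_+-\zeta>0$. If also $|\alpha|\le3A+1$ and $m^*(\alpha)>m$, Proposition 4.1 forces a Lipschitz constant of order at least $m^{1/(k-1)}$ as $m\to\infty$.

For an example, let $Z=3$ with probability $0.995$ and $Z=-597$ otherwise, so that $EZ=0$. Take $\zeta=0.005$ and $m=2^k+1$. The factor $(m\log^4(3m))^{1/(k-1)}$ is bounded by an absolute constant. Markov's inequality, applied to an optimal coupling, gives $P(\alpha(x)<2)\le0.01$. Since $m^*\ge2^k+2$, Proposition 3.2(a) applies to every width up to $2^k$.

A second hidden layer changes the outcome. Choose a box $\prod_l[a_l,b_l]\subset\Omega$ of positive volume on which $\alpha>1$. As in Chui et al. (1994), the functions

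$$u_c(x)=S\Big(c\Big[\sum_{l=1}^k\big(S(c(x_l-a_l))-S(c(x_l-b_l))\big)-k+\tfrac12\Big]\Big)$$

converge almost everywhere to its indicator as $c\to\infty$. So $Q(u_c)<0$ for large $c$. For constant $\phi$, the argument for Proposition 3.1(b) then applies to the network $q_0+q_1u_c$ at $q_0=\phi$, $q_1=0$. We arrive at:

**Proposition 5.3.** *For every $k\ge2$ there is an economy (1), with a unique and constant rational expectations function, that has the following properties.*

*(a) The coefficient $\alpha$ is bounded by an absolute constant and is $k^C$-Lipschitz, and $P(\alpha(x)\ge2)\ge0.99$.*

*(b) For every network (2) with at most $2^k$ hidden units and every initial value, the forecasts generated by (3) converge almost surely to rational expectations in $L^2(\Omega)$.*

*(c) A logistic network with two hidden layers and $2k+1$ hidden units has a rational expectations parameter vector at which the Jacobian of its associated differential equation has a positive eigenvalue.*

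## 6. Conclusions

With constant feedback, neural network learning and least squares learning have the same stability condition. With state-dependent feedback, the verdict depends on the architecture. For networks with one hidden layer of any given width and at least two exogenous variables, the necessary condition $E[\alpha(x)]<1$ cannot be essentially strengthened as a condition on the distribution of the feedback. Every bounded distribution satisfying it is a limit of distributions for which a constant equilibrium is learned globally. For fixed $k$, enforcing stability state by state takes of the order of $L^{k-1}$ hidden units in the worst case.

The results have limits. Global convergence is proved for constant equilibria, and only local stability for other representable ones. The instability results concern the differential equation and do not say that every parameter vector representing the equilibrium is unstable. Proposition 3.2 leaves the single width $m^*-1$ undecided, and I do not know whether the logarithm in Proposition 5.2 can be removed.

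For equilibrium selection, the results suggest caution. Convergence from all initial values, confirmed for every width up to $2^k$, is compatible with E-instability at nearly every state.
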